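\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LK}{\mathbf{LK}}
\newcommand{\PRA}{\mathbf{PRA}}
\newcommand{\PRAs}{\mathbf{PRA}^{*}}
\newcommand{\QF}{\mathbf{QF}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fm}{\mathcal{F}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\lst}[1]{\langle #1\rangle}

\title{Proof Schemata Polynomially Simulate Primitive Recursive Arithmetic on Sequents without Strong Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proof schemata are known to simulate those proofs of primitive recursive arithmetic (PRA) in which no induction variable is strongly quantified. We remove this restriction at polynomial cost for end-sequents without strong quantifiers, whose free variables are read as parameters. Every PRA proof of such a sequent can be translated in polynomial time into a proof schema with quantifier-free cuts and a bounded number of recursive components. The schema uses the equality and successor axioms and new primitive recursive function symbols. The result extends to a calculus that contains all proof schemata and the nested $\Pi_2$ induction rule. Conversely, schemata of $\forall\exists$-sequents translate into PRA in polynomial time. The first simulation fails for universal end-sequents, and the second for $\exists\forall$ end-sequents.
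\end{abstract}

\section{Introduction}

A proof schema replaces induction inferences by a recursive description of induction-free proofs, one for each value of its parameters. This makes cut-elimination and Herbrand's theorem available for inductive arguments \cite{LPW,Lolic}. Before an arithmetical proof can be analyzed in this way, it has to be written as a schema. Here a difficulty arises: a parameter is eventually replaced by a numeral, so it cannot be the eigenvariable of a quantifier inference. Yet lemmas proved by induction are routinely generalized and then applied to other objects.

\begin{example}\label{ex:intro}
Let $P$ be quantifier-free and let $\varphi$ be a proof of $\vdash\exists x\,P(n,x)$. Prove $\vdash 0+k=k$ by induction and infer $\vdash\forall x\,(0+x=x)$. Cutting both results against the conclusion of
\[
\dfrac{\dfrac{0+a=a,\ P(n,a)\vdash\exists x\,P(n,0+x)}
{\forall x\,(0+x=x),\ P(n,a)\vdash\exists x\,P(n,0+x)}\ \forall_l}
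{\forall x\,(0+x=x),\ \exists x\,P(n,x)\vdash\exists x\,P(n,0+x)}\ \exists_l
\]
gives $\vdash\exists x\,P(n,0+x)$. One would like to omit the quantification of $k$ and call a schema for $0+k=k$ at the term where the lemma is used. But that term is the eigenvariable $a$, which receives no value from a parameter assignment. To replace it by terms in $n$, one would eliminate the cut on $\exists x\,P(n,x)$, together with the quantified cuts in $\varphi$. In general, eliminating quantified cuts has non-elementary cost \cite{Statman}.
\end{example}

Leitsch, Loli\'c and Mahler translated quantifier-free PRA into proof schemata in \cite{LLM0}. In \cite{LLM}, the starting point of this paper, they admit quantifiers as long as no induction variable is strongly quantified. They also treat some further proofs by the instantiation just described, and they state a converse translation. Cerna and Loli\'c \cite{CL} reach Peano arithmetic with a more liberal notion of schema, but their version of Herbrand's theorem concerns the subsystem corresponding to PRA. The recent paper \cite{LLM2} strengthens the recursion available in schemata. It computes Herbrand systems for Skolemized schemata without quantified cuts, and its translation of cyclic proofs again excludes strong quantification of the induction variables. For end-sequents without strong quantifiers, the restriction in \cite{LLM} can be enforced by free-cut elimination, but this gives only a non-elementary translation.

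We prove the following, with the equality and successor axioms available in all calculi.
\begin{itemize}
\item Every PRA proof of a sequent without strong quantifiers translates in \emph{polynomial time} into a schema of that sequent, with the free variables as parameters. There is no condition on the cuts or quantifier inferences of the proof. The schema uses new defined symbols. It has only quantifier-free cuts, and the number of its recursive components is bounded by an absolute constant (Theorem~\ref{thm:main}).
\item The same holds for a calculus $\PRAs$ that admits induction on arbitrary formulas up to parameter terms, as well as every induction inference whose conclusion is a $\forall\exists$-sequent.
\item Schemata of $\forall\exists$-sequents translate into PRA in polynomial time (Corollary~\ref{cor:equiv}).
\item Proofs of arbitrary end-sequents translate after Skolemization, provided that Skolem symbols are evaluated like parameters (Corollary~\ref{cor:sk}).
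\end{itemize}
Section~\ref{sec:limits} shows that the restrictions on the end-sequents are necessary. In particular, the converse translation stated in \cite[Lemma~1]{LLM} does not hold for all end-sequents.

The method is to describe cut-elimination inside the schema instead of carrying it out. Its ingredients are classical. The connection between induction and reflection goes back to Kreisel and L\'evy \cite{KL} and was developed for induction rules by Beklemishev \cite{Bek}. Conservativity of the $\Pi_2$ induction rule over PRA is due to Parsons \cite{Parsons}. Partial truth definitions are a standard source of short proofs \cite{Pudlak}. The separation of induction variables from quantified variables was studied by Leivant \cite{Leivant} and by Ostrin and Wainer \cite{OW}, and our release rule is a version of the $\Sigma_1$-closure principle of Spoors \cite{Spoors}. What we add is the polynomial bound, which holds for any nesting depth of that rule, and the resulting normal form for schemata.

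\section{Schematic Language and Arithmetic}

The language contains $0$, $s$, $=$ and function symbols with definitions
\[
f(\vec x,0)=t_0(\vec x),\qquad f(\vec x,s(y))=t_1(\vec x,y,f(\vec x,y)),
\]
where $t_0,t_1$ are terms over previously introduced symbols. Explicit definitions are obtained with a dummy recursion argument. Variables are either \emph{ordinary variables} or \emph{parameters}, and only the former can be bound. A \emph{parameter term} contains no ordinary variable. A \emph{parameter replacement} substitutes parameter terms for parameters.

We also allow \emph{function parameters}. These are symbols without a definition that range over arbitrary functions on $\mathbb N$. They may occur in definitions, parameter terms and induction formulas. They are not part of \cite{LLM}, and except in Corollary~\ref{cor:sk} they occur in the output of a translation only if they occur in its input.

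The \emph{axioms} are the sequents $A\vdash A$ for atomic $A$, the instances of the equality axioms, and the successor axioms $s(t)=0\vdash{}$ and $s(t)=s(u)\vdash t=u$. The formal definitions in \cite{LLM} list only $A\vdash A$, although PRA is introduced there as a theory with quantifier-free axioms. We admit all the above axioms in proofs and schemata alike, since with $A\vdash A$ alone even $\vdash 0=0$ is unprovable. The rule $\Ecal$ rewrites a term by a defining equation. Given the equality axioms, it is interchangeable at polynomial cost with initial sequents $\vdash l=r$ for the instances of defining equations. We use whichever form is convenient.

The \emph{size} of a proof is its number of symbols. This includes the definition of every function symbol on which the proof depends, each counted once. A derivation is \emph{short} if it can be computed in polynomial time from the data in question.

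Positive occurrences of $\forall$ and negative occurrences of $\exists$ in a sequent are \emph{strong}; the other quantifier occurrences are \emph{weak}. We write $\Fm(S)$ for the disjunction of the succedent formulas and the negated antecedent formulas of $S$. An empty disjunction is $\neg\,0=0$.

\begin{definition}[weak sequents and $\forall\exists$-sequents]
Assume that bound variables are renamed apart. A sequent $S$ is \emph{weak} if it has no strong quantifier. Deleting its quantifiers gives its \emph{matrix} $S^\circ(\vec y)$, where $\vec y$ are the formerly bound variables. A sequent $S$ is a \emph{$\forall\exists$-sequent} if no strong quantifier lies in the scope of a weak one. Deleting its strong quantifiers gives a weak sequent $S^w$.
\end{definition}

In Gentzen's calculus $\LK$ with cut, $S$ and $\vdash\Fm(S)$ have short derivations from each other. The following derivations are also short.
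\begin{itemize}
\item[(L1)] From $S$, any result of substituting terms for its free ordinary variables.
\item[(L2)] For weak $S$: from $S$, the sequent $\vdash\exists\vec y\,\Fm(S^\circ(\vec y))$.
\item[(L3)] For weak $S$: from any $S^\circ(\vec t\,)$, the sequent $S$, using only quantifier-free cuts.
\item[(L4)] For a $\forall\exists$-sequent $S$: each of $S$ and $S^w$ from the other.
\end{itemize}
For (L1), quantify $\Fm(S)$ and instantiate it. Items (L2) and (L4) use the usual prenex operations. For (L3), induction on a succedent formula $A$ gives a cut-free proof of $A^\circ(\vec t\,)\vdash A$, and dually in the antecedent. One then cuts on the formulas $A^\circ(\vec t\,)$.

The induction rule is
\[
\frac{\Gamma\vdash\Delta,F(0)\qquad\Gamma,F(y)\vdash\Delta,F(s(y))}{\Gamma\vdash\Delta,F(t)}\ \mathit{ind},
\]
where $y$ does not occur free in $\Gamma,\Delta,F(0)$. The calculus $\PRA$ consists of the axioms, $\LK$, $\Ecal$, and $\mathit{ind}$ for quantifier-free $F$. Its proofs are trees, and all its variables count as ordinary. Thus induction variables may be quantified freely. By (L1) it makes no difference whether $t$ is required to be a variable.

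\begin{definition}[the calculus $\PRAs$]
A $\PRAs$ proof is a finite sequence of sequents. Each is an axiom or an instance of a defining equation, or follows from earlier sequents by one of these rules:
\begin{itemize}
\item a rule of $\LK$, where eigenvariables must be ordinary;
\item \emph{replacement}: from $S$ infer $S\theta$, for a parameter replacement $\theta$;
\item \emph{parametric induction}: $\mathit{ind}$ with an arbitrary formula $F$, a parameter $y$ and a parameter term $t$;
\item \emph{release}: from a weak sequent $S$ infer $S\theta$, where $\theta$ substitutes arbitrary terms for parameters.
\end{itemize}
A proof is \emph{pure} if it uses no release, no successor axiom and no defining equation.
\end{definition}

Release turns parameters into ordinary variables, which can then be quantified.

\begin{lemma}\label{lem:ind}
Consider an inference $\mathit{ind}$ with an ordinary variable $y$ and any term $t$. If its conclusion is a $\forall\exists$-sequent, or if $F$ is quantifier-free, then the conclusion has a short $\PRAs$ derivation from the premises. Hence $\PRA$ proofs translate into $\PRAs$ in polynomial time.
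\end{lemma}

\begin{proof}
In the first case, replace $y$ by a fresh parameter using (L1). Parametric induction gives $\Gamma\vdash\Delta,F(n)$ for a fresh parameter $n$. Remove the strong quantifiers by (L4), using variables not in $t$. Release with $\{n\leftarrow t\}$ and restore the quantifiers by (L4).

If $F$ is quantifier-free, then $F(0),\forall y\,(F(y)\to F(s(y)))\vdash F(t)$ is weak, so the first case gives a short proof of it. Apply $\to_r$ and $\forall_r$ to the second premise, cut twice and contract.
\end{proof}

In particular, $\PRAs$ contains the $\Pi_2$ induction rule, nested to any depth.

Let $\QF$ be the part of $\PRAs$ without release in which all formulas are quantifier-free and all variables are parameters. This is quantifier-free PRA with a substitution rule. We use two standard results.
\begin{itemize}
\item[(F1)] A quantifier-free sequent provable in $\PRA$ has a $\QF$ proof. This follows from free-cut elimination \cite{Buss98} and holds also with function parameters.
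\item[(F2)] Herbrand's theorem is provable in $\PRA$, by formalized cut-elimination \cite[Ch.~V, \S5]{HP}. That is, $\PRA$ proves that a certain primitive recursive function does the following. Its input is an $\LK$ proof with equality axioms of $D\vdash\exists\vec y\,B(\vec y)$, where $D$ and $B$ are quantifier-free. Its output consists of tuples $\vec t_1,\dots,\vec t_r$ and instances of equality axioms which, together with $D$, propositionally imply $\bigvee_j B(\vec t_j)$.
\end{itemize}
We apply (F1) only to finitely many fixed sequents, so its cost is a constant.

\section{Proof Schemata}

We recall the notion of \cite{Lolic,LLM}, listing the components in the order of their calls.

\begin{definition}[proof schema]
A \emph{proof schema} is a list of components $\delta_1,\dots,\delta_r$. The component $\delta_i$ has passive parameters $\vec n$, an active parameter $m$, and a sequent $S_i(\vec n,m)$. It consists of a \emph{base derivation} of $S_i(\vec n,0)$ and a \emph{step derivation} of $S_i(\vec n,s(m))$. Both are trees built with $\LK$ and $\Ecal$, with ordinary eigenvariables. Their leaves are axioms or \emph{links} $S_j\theta$, where $j<i$ and $\theta$ is a parameter replacement by terms in $\vec n,m$. The step derivation may also have leaves $S_i(\vec n,m)$, in which case $\delta_i$ is \emph{recursive}. The end-sequent of the schema is $S_r$.
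\end{definition}

Under an assignment of numerals to the parameters, a schema is evaluated by computing the parameter terms and unfolding the links. The result is an induction-free proof. If function parameters occur, the assignment also provides their tables of values.

\begin{lemma}\label{lem:schema}
A proof schema translates in polynomial time into a $\PRAs$ proof of its end-sequent.
\end{lemma}

\begin{proof}
We derive $S_1,\dots,S_r$ in turn. Links to earlier components are obtained by replacement. Let $G(m)$ be the universal closure of $\Fm(S_i)$ with respect to its ordinary variables. The base derivation yields $\vdash G(0)$.

In the step derivation, add $G(m)$ to every antecedent, contracting copies where necessary. No eigenvariable condition is affected, since $G(m)$ has no free ordinary variable. The leaves $S_i(\vec n,m)$ now have short proofs, and we obtain $G(m)\vdash G(s(m))$. Parametric induction gives $\vdash G(m)$ and hence $S_i$.
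\end{proof}

The first half of the next lemma is the construction of \cite{LLM0,LLM}, arranged so that no subproof is copied.

\begin{lemma}\label{lem:qf}
From a $\QF$ proof of $S$ with $k$ inductions one can compute in polynomial time a quantifier-free schema of $S$ with $k$ recursive components, and also a $\PRA$ proof of $S$.
\end{lemma}

\begin{proof}
Let all parameters of the proof be passive and let $m$ be fresh. Each line becomes a non-recursive component with identical base and step derivations. An initial sequent is derived directly, and a replacement is a single link. An $\LK$ inference is applied to links to its premises.

For an induction, first insert a recursive component with sequent $\Gamma\vdash\Delta,F(m)$. Its base is a link to the first premise. Its step cuts the leaf $\Gamma\vdash\Delta,F(m)$ against a link to the second premise under $\{y\leftarrow m\}$, and contracts. The conclusion of the induction is a link to this component under $\{m\leftarrow t\}$.

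For the second claim, let $G_1,\dots,G_L$ be the universal closures of the formulas of the lines. Each sequent $G_1,\dots,G_{i-1}\vdash G_i$ has a short tree-like $\PRA$ proof, which instantiates the premises, performs the inference and generalizes. Start with the sequent for $i=L$ and cut out $G_{L-1},\dots,G_1$ in this order, contracting after each cut. Each of the $L$ proofs is used once. Finally derive $S$ from $\vdash G_L$.
\end{proof}

\section{Polynomial Simulation of Arithmetic Through Proof Schemata}

It remains to translate $\PRAs$ into $\QF$. We first construct one fixed $\QF$ proof, which says that pure proofs are sound under every interpretation of their function symbols. The translation will use specialized copies of this proof.

\paragraph{Coding.}
Lists $\lst{x_0,\dots,x_{r-1}}$ are written as nested applications of a symbol $\mathrm{cons}$. We choose a symbol $(a)_i$ for list entries so that $\PRA$ proves the \emph{list laws}
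\[
(\mathrm{cons}(x,a))_0=x,\qquad(\mathrm{cons}(x,a))_{s(i)}=(a)_i .
\]
For syntax we fix an efficient arithmetization as in \cite[Ch.~7]{Buss86}. Codes have polynomial length, the syntactic operations are computable in polynomial time, and their usual properties are provable in $\PRA$. The code of a proof records the data of each inference. We write $\code E$ for the dyadic numeral of the code of $E$, built from $0$ and symbols for $2x+1$ and $2x+2$. As in \cite{Cook}, polynomial-time functions are presented by composition and limited recursion on dyadic notation. The corresponding \emph{Cobham equations} are provable in $\PRA$. Predicates are expressed by equations for their characteristic functions.

The coded language has $0$, $s$, function symbols $f_0,f_1,\dots$, parameters $n_0,n_1,\dots$ and ordinary variables $y_0,y_1,\dots$. Let $g$ be a binary function parameter. Let $\mathcal M_g$ be the structure on $\mathbb N$ in which $0,s,=$ are standard and $f_i(\vec x)$ is $g(i,\lst{\vec x})$. By course-of-values recursion from $g$ we define
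\begin{itemize}
\item the value $\mathrm{val}(t,a,c)$ of a term $t$ in $\mathcal M_g$,
\item the list $\mathrm{vals}(l,a,c)$ of values of a list $l$ of terms,
\item the truth $T(e,a,c)$ of a quantifier-free formula $e$.
\end{itemize}
Here $n_i$ has the value $(a)_i$ and $y_i$ has the value $(c)_i$. Then $\PRA$ proves finitely many \emph{compositional clauses}, one for each way of forming a term, a list of terms or a quantifier-free formula. Typical clauses are
\begin{align*}
\mathrm{App}(t,i,l)&\vdash\mathrm{val}(t,a,c)=g(i,\mathrm{vals}(l,a,c)),\\
\mathrm{And}(e,e_1,e_2)&\vdash T(e,a,c)\leftrightarrow\bigl(T(e_1,a,c)\wedge T(e_2,a,c)\bigr).
\end{align*}
The antecedents say that $t$ is $f_i$ applied to $l$, and that $e$ is the conjunction of $e_1$ and $e_2$. In every clause the antecedent is a polynomial-time condition on codes.

Let $\mathrm{Prf}(d,e)$ be the following polynomial-time condition: $e$ codes a quantifier-free formula $B$, and $d$ codes a pure proof of a sequent $\vdash\exists y_0\dots\exists y_{l-1}B$ without free ordinary variables, where $l\ge0$.

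\begin{lemma}[reflection]\label{lem:refl}
There is a symbol $W$, defined from $g$, such that $\PRA$ proves
\begin{equation}\label{eq:R}
\mathrm{Prf}(d,e)\vdash T(e,a,W(d,e,a)).
\end{equation}
\end{lemma}

\begin{proof}
We argue in $\PRA$ with the function parameter $g$. Let $S_1,\dots,S_L$ be the lines of $d$. For an assignment $\alpha$ of numbers to the parameters of $d$, let $E[\alpha]$ be the result of inserting the corresponding numerals $s^j(0)$ into $E$. Write $\alpha\le b$ if all values of $\alpha$ are at most $b$.

Let $b_L$ be the largest value that $a$ gives to a parameter of $d$, or $0$ if there is none. Let $b_{i-1}$ be the maximum of $b_i$ and of the values in $\mathcal M_g$ of all parameter terms of $d$ under all $\alpha\le b_i$. This is a primitive recursion in $g$, and $b_0\ge b_1\ge\dots\ge b_L$.

A \emph{certificate} for $(i,\alpha)$ consists of a list $D$ of closed equations true in $\mathcal M_g$, and an $\LK$ proof with equality axioms of $S_i[\alpha]$ with $D$ added to the antecedent. Being a certificate is primitive recursive in $g$. Suppose we have a table of certificates for all $(j,\beta)$ with $j<i$ and $\beta\le b_j$. It covers every premise of $S_i$ under every $\beta\le b_{i-1}$. For $\alpha\le b_i$ we construct a certificate for $(i,\alpha)$ as follows.
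\begin{enumerate}
\item If $S_i$ is an axiom, so is $S_i[\alpha]$. If $S_i$ follows by a rule of $\LK$, apply that rule to the certificates of the premises under $\alpha$. This is correct because parameters are not eigenvariables and the added equations are closed.
\item Let $S_i=S_j\theta$ follow by replacement. Let $\beta(n)$ be the value of $n\theta$ under $\alpha$, so that $\beta\le b_{i-1}$. Take the certificate for $(j,\beta)$ and add the true equations $(n\theta)[\alpha]=s^{\beta(n)}(0)$. Replacement of equals turns $S_j[\beta]$ into $S_i[\alpha]$.
\item Let $S_i$ follow by parametric induction on $y$ up to $t$, and let $k\le b_{i-1}$ be the value of $t$ under $\alpha$. Take the certificate of the first premise under $\alpha$, and those of the second premise under $\alpha$ with the value of $y$ changed to $0,\dots,k-1$. Join them by $k$ cuts and contract. Then use the true equation $t[\alpha]=s^k(0)$.
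\end{enumerate}
These operations are primitive recursive in $g$. Hence the table for the first $i$ lines is defined by primitive recursion on $i$. Its correctness is a primitive recursive property in $g$, and so follows by quantifier-free induction on $i$.

For $i=L$ we obtain a proof of $D\vdash\exists\vec y\,B[a]$ with $D$ true. Apply (F2), and fix any values for the ordinary variables in its output. The predicate $T$ then gives a propositional valuation that satisfies $D$ and all instances of equality axioms. It therefore satisfies some $B[a](\vec t_j)$. Let $W(d,e,a)$ be the list of values of the first such tuple $\vec t_j$. The numeral $s^k(0)$ has the value $k$, and evaluation commutes with substitution. Both facts follow by quantifier-free induction, and together they give $T(e,a,W(d,e,a))$.
\end{proof}

We need one more fixed sequent. Let $M(e,a,x)$ be the least $j<x$ with $\neg T(e,a,\lst{s(j)})$, or $0$ if there is none. With $r$ standing for $M(e,a,x)$, $\PRA$ proves
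\begin{equation}\label{eq:M}
T(e,a,\lst0),\ \neg T(e,a,\lst x)\vdash T(e,a,\lst r)\wedge\neg T(e,a,\lst{s(r)}).
\end{equation}

\begin{definition}[template]
By (F1), fix a $\QF$ proof $\tau$ whose lines include \eqref{eq:R}, \eqref{eq:M}, the list laws, the compositional clauses, and the Cobham equations for the finitely many polynomial-time conditions used above. Let $\kappa$ be the number of inductions in $\tau$.

For a list $\vec f=f_0,\dots,f_{k-1}$ of function symbols, let $\tau[\vec f\,]$ be the copy of $\tau$ in which $g$ is replaced by a fresh symbol, again written $g$, with the explicit definition
\[
g(i,z)=\bigl(\lst{\,f_0((z)_0,(z)_1,\dots),\ \dots,\ f_{k-1}((z)_0,(z)_1,\dots)\,}\bigr)_i .
\]
All symbols defined from $g$ are replaced by fresh copies as well.
\end{definition}

Since $\tau$ assumes nothing about $g$, the copy $\tau[\vec f\,]$ is a $\QF$ proof with $\kappa$ inductions. It is computed in polynomial time from the names and arities of the $f_i$. Neither this construction nor the next two lemmas inspect the definitions of the $f_i$.

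\begin{lemma}\label{lem:tarski}
The following have short $\QF$ derivations without induction from the lines of $\tau[\vec f\,]$:
\begin{enumerate}
\item each true instance, at dyadic numerals, of a polynomial-time condition used above;
\item for each quantifier-free formula $B(\vec n,y_0,\dots,y_{l-1})$ over $0,s,\vec f$, with $\vec n=n_0,\dots,n_{r-1}$, the sequent
\[
\vdash T(\code B,\lst{\vec n},c)\leftrightarrow B(\vec n,(c)_0,\dots,(c)_{l-1}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim we show, by induction on the fixed Cobham definition of a function, that its value at dyadic numerals has a short derivation. The initial functions are immediate. A composition needs a constant number of earlier computations. A recursion on notation needs one instance of its equations and one earlier computation for each digit of the recursion argument. All intermediate values have polynomial length.

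For the second claim, the list laws give short derivations of $g(s^i(0),\lst{\vec x})=f_i(\vec x)$ and of $(\lst{\vec n})_{s^i(0)}=n_i$. The indices $i$ are bounded by the size of the input. So the defining equations give short proofs that their unary and dyadic numerals are equal.

Now go through the subterms, argument lists and subformulas of $B$ from the inside out. For a subterm $u$ derive
\[
\mathrm{val}(\code u,\lst{\vec n},c)=u(\vec n,(c)_0,\dots,(c)_{l-1}),
\]
and derive the analogous statement for lists and subformulas. Each step instantiates one compositional clause and removes its antecedent by the first claim. It then inserts the statements for the immediate constituents by equality or propositional reasoning. There are linearly many steps, and each is short.
\end{proof}

\begin{lemma}\label{lem:pure}
Let $p$ be a pure proof of $\vdash\exists\vec y\,B(\vec n,\vec y)$, where $B$ is quantifier-free and the only free variables are the parameters $\vec n$. One can compute definitions of new symbols $\vec w$ and a $\QF$ proof of $\vdash B(\vec n,\vec w(\vec n))$. The time is polynomial in the length of $p$, not counting the definitions of its symbols.
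\end{lemma}

\begin{proof}
Let $\vec f$ list the function symbols of $p$ other than $0$ and $s$. Number the parameters and the ordinary variables so that $\vec n$ and $\vec y$ come first. Write down $\tau[\vec f\,]$ and define
\[
w_j(\vec n)=\bigl(W(\code p,\code B,\lst{\vec n})\bigr)_j .
\]
Lemma~\ref{lem:tarski}(1) gives $\vdash\mathrm{Prf}(\code p,\code B)$. By \eqref{eq:R} we get $\vdash T(\code B,\lst{\vec n},W(\code p,\code B,\lst{\vec n}))$. Now apply Lemma~\ref{lem:tarski}(2) and the definitions of the $w_j$.
\end{proof}

\begin{theorem}\label{thm:main}
There are a constant $\kappa$ and a polynomial-time algorithm with the following property. The input is a $\PRA$ or $\PRAs$ proof of a weak sequent $S$, whose free variables $\vec n$ are read as parameters in the output. The output consists of
\begin{enumerate}
\item primitive recursive definitions of symbols $\vec w$, and a $\QF$ proof of $S^\circ(\vec w(\vec n))$ with at most $\kappa$ inductions;
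\item a proof schema of $S$ with only quantifier-free cuts and at most $\kappa$ recursive components.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ind} we may assume that the input $\pi$ is a $\PRAs$ proof. Let $S_1,\dots,S_{k-1}$ be the premises of its release inferences, in the order of these inferences, and let $S_k=S$. All these sequents are weak. Put $A_j(\vec u_j,\vec y_j)=\Fm(S_j^\circ(\vec y_j))$, where $\vec u_j$ lists all free variables of $S_j$, of both kinds.

\emph{Step 1: witnesses.} For $j=1,\dots,k$ we introduce symbols $\vec w_j$ and extend a single $\QF$ proof by a derivation of
\[
H_j:=A_j(\vec u_j,\vec w_j(\vec u_j)),
\]
with $\vec u_j$ renamed to parameters. Suppose this has been done for all $i<j$.

Consider the initial part of $\pi$ that ends with $S_j$. Each release in it has a conclusion $S_i\theta$ with $i<j$. Using (L3), replace it by a short derivation of $S_i\theta$ from the new initial sequent $\vdash H_i\theta$.

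Let $U_j(\vec z)$ be the conjunction of the formulas $H_i$ for $i<j$, the formulas of the two successor axioms, and the defining equations used in $\pi$. All of these are written in fresh ordinary variables $\vec z$. Add $\forall\vec z\,U_j$ to every antecedent, contracting copies where necessary. This sentence contains no free variable of either kind. So it is unchanged by replacements and affects no variable condition. The initial sequents that are not allowed in pure proofs now follow by instantiating it.

Turn the ordinary variables among $\vec u_j$ into fresh parameters by (L1), and prenex as in (L2). We obtain a pure proof $p_j$ of
\[
\vdash\exists\vec z\,\exists\vec y_j\,\bigl(U_j(\vec z)\to A_j(\vec u_j,\vec y_j)\bigr).
\]
Lemma~\ref{lem:pure} provides symbols $\vec v_j,\vec w_j$ and a $\QF$ proof of $\vdash U_j(\vec v_j(\vec u_j))\to H_j$. Each conjunct of $U_j(\vec v_j(\vec u_j))$ is an instance of a successor axiom, of a defining equation, or of an earlier line $\vdash H_i$. Hence we can append a derivation of $\vdash H_j$.

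\emph{Step 2: the size bound.} The formula $H_i$ arises from $A_i$ by inserting terms $w(\vec u_i)$, where $w$ is a single symbol. Thus $p_j$ is determined by $\pi$ and the \emph{names} of the symbols $\vec w_i$ for $i<j$. It contains neither their definitions nor the derivations of the $H_i$. Consequently one polynomial in the size of $\pi$ bounds the lengths of all the $p_j$. By Lemma~\ref{lem:pure}, one polynomial also bounds the time spent on each stage. The number $k$ of stages is at most the number of lines of $\pi$. From $\vdash H_k$ we therefore obtain, in polynomial time, a $\QF$ proof $\rho$ of $S^\circ(\vec w(\vec n))$, where $\vec w=\vec w_k$.

\emph{Step 3: reducing the number of inductions.} Let $\vec f$ list the function symbols of $\rho$ other than $0$ and $s$, and put a new copy $\tau[\vec f\,]$ in front of $\rho$. Consider an induction of $\rho$ on $F(y)$ up to $t$, and let $\vec m$ be the other parameters of $F$. Code $F$ with $y$ in the role of $y_0$. Lemma~\ref{lem:tarski} and the list laws give, without induction,
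\[
\vdash T(\code F,\lst{\vec m},\lst y)\leftrightarrow F(y).
\]
With $r=M(\code F,\lst{\vec m},t)$, sequent \eqref{eq:M} therefore yields
\[
F(0),\ \neg F(t)\vdash F(r)\wedge\neg F(s(r)).
\]
Replacing $y$ by $r$ in the second premise of the induction gives $\Gamma,F(r)\vdash\Delta,F(s(r))$. From these two sequents and the first premise, $\Gamma\vdash\Delta,F(t)$ has a short propositional derivation. After all inductions of $\rho$ have been replaced in this way, only the $\kappa$ inductions of the new copy remain. This proves the first claim.

For the second claim, apply Lemma~\ref{lem:qf} and add one non-recursive component that derives $S$ from a link to $S^\circ(\vec w(\vec n))$ by (L3).
\end{proof}

The sequent $S^\circ(\vec w(\vec n))$ is a schematic Herbrand sequent of $S$ relative to the axioms and defining equations, with one instance for each quantifier.

\begin{corollary}\label{cor:equiv}
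On weak sequents whose free variables are read as parameters, $\PRA$ proofs, $\PRAs$ proofs and proof schemata translate into one another in polynomial time. Moreover, every schema of a $\forall\exists$-sequent translates in polynomial time into a $\PRA$ proof of that sequent.
\end{corollary}

\begin{proof}
Lemmas~\ref{lem:ind} and~\ref{lem:schema} translate into $\PRAs$, and Theorem~\ref{thm:main} translates into schemata. It remains to turn a $\PRAs$ proof of a $\forall\exists$-sequent $S$ into a $\PRA$ proof. Derive $S^w$ by (L4). Theorem~\ref{thm:main}(1) and Lemma~\ref{lem:qf} give a $\PRA$ proof of an instance of its matrix. In $\PRA$ all variables are ordinary, so (L3) and (L4) recover $S$.
\end{proof}

For an arbitrary sequent $S$, define its Skolemization $\mathrm{sk}(S)$ as follows. Read the free variables as parameters. Delete each strong quantifier and replace its variable by $h(\vec y)$, where $\vec y$ are the variables of the weak quantifiers in whose scope it lies. Here $h$ is a fresh function parameter, or a fresh parameter if $\vec y$ is empty. Then $S$ is valid in $\mathbb N$ if and only if $\mathrm{sk}(S)$ is true under all assignments. No function parameter is introduced when $S$ is a $\forall\exists$-sequent.

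\begin{corollary}\label{cor:sk}
Every $\PRA$ or $\PRAs$ proof of an arbitrary sequent $S$ translates in polynomial time into a schema, with function parameters, of $\mathrm{sk}(S)$. The schema has only quantifier-free cuts and at most $\kappa$ recursive components.
\end{corollary}

\begin{proof}
By induction on subformulas we obtain short $\LK$ proofs that each positive subformula implies its Skolemized form and each negative one follows from it. At a deleted quantifier, instantiate with the Skolem term. At a retained quantifier, introduce it on both sides. Together with (L1) and cuts, this gives a short derivation of $\mathrm{sk}(S)$ from $S$. Since $\mathrm{sk}(S)$ is weak, Theorem~\ref{thm:main} applies.
\end{proof}

The witnesses are then primitive recursive in the Skolem functions. They form a no-counterexample interpretation of $S$ in the sense of Kreisel \cite{Kreisel}.

\section{Limits of the Simulation}\label{sec:limits}

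In this section there are no function parameters. First, Theorem~\ref{thm:main} fails as soon as one strong quantifier is kept in the end-sequent.

\begin{proposition}
Let $+$ be defined by recursion on its second argument. Then $\vdash\forall x\,(0+x=x)$ has a $\PRA$ proof but no proof schema.
\end{proposition}

\begin{proof}
The $\PRA$ proof is an induction followed by $\forall_r$. For the second claim, take two disjoint copies of $\mathbb N$, with least elements $0$ and $0'$, and let $s$ act on each copy as usual. Interpret the defined symbols in the order of their definitions, putting $f(\vec x,0')=0$ and using the defining equations at all other arguments. All axioms and defining equations hold, and the first copy is closed under all functions.

By induction on the components, and within a component on the value of the active parameter, the end-sequent of any schema holds in this structure whenever its parameters lie in the first copy. But $0+0'=0\neq0'$.
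\end{proof}

The other limits use the Ackermann function:
\[
A(0,u)=u+1,\quad A(k+1,0)=A(k,1),\quad A(k+1,u+1)=A(k,A(k+1,u)).
\]
Let the quantifier-free formula $C(k,u,z)$ say that $z$ is a computation of $A(k,u)$. By this we mean a list of argument--value triples that contains a triple for $(k,u)$, and in which each triple follows from earlier ones by one of the three equations. We choose the coding so that $C(k,u,z)$ implies $z\ge A(k,u)$. Put $F(k,u)=\exists z\,C(k,u,z)$ and $J(k)=\forall u\,F(k,u)$, and consider the sequent
\[
I:\qquad F(k,0),\ \forall u\,\bigl(F(k,u)\to F(k,s(u))\bigr)\vdash F(k,n).
\]
The formula $\Fm(I)$ has a prenex form $\exists\vec x\,\forall\vec y\,B$ with $B$ quantifier-free.

\begin{proposition}\label{prop:limits}\leavevmode
\begin{enumerate}
\item The sequent $I$ has a schema with one component, but no $\PRA$ proof.
\item If release is also allowed for sequents $\vdash\exists\vec x\,\forall\vec y\,B$ with $B$ quantifier-free, then a weak sequent that has no schema becomes provable.
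\item Let $\mathbf I\Sigma_1$ be $\PRA$ with $\mathit{ind}$ for existential formulas and arbitrary side formulas. Every weak sequent provable in $\mathbf I\Sigma_1$ has a schema, with its free variables as parameters. However, the size of the schema has no elementary bound in the size of the proof.
\end{enumerate}
\end{proposition}

\begin{proof}
In the usual majorization of primitive recursive functions by $A(j,\max\vec x)$, each composition or recursion raises $j$ by at most a constant. So a function whose definitions have total size $\ell$ is majorized with $j=O(\ell)$. By Lemma~\ref{lem:schema} and Theorem~\ref{thm:main}, there is therefore a polynomial $q$ such that a schema of size $\ell$ for $\vdash F(t(n),n)$ implies
\begin{equation}\label{eq:growth}
A(t(n),n)<A(q(\ell),n)\quad\text{for all }n.
\end{equation}
In particular, $\vdash F(n,n)$ has no schema, and hence no $\PRAs$ proof.

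By concatenating computations, $\PRA$ proves
\[
\vdash J(0),\qquad J(k)\vdash F(s(k),0),\qquad J(k),F(s(k),u)\vdash F(s(k),s(u)).
\]
Thus the universal closure of $\Fm(I)$ yields $J(k)\vdash J(s(k))$. From this, parametric induction gives $\vdash J(n)$ and so $\vdash F(n,n)$.

(1) If $I$ had a $\PRA$ proof, its closure would have a $\PRAs$ proof by Lemma~\ref{lem:ind}. Then so would $\vdash F(n,n)$, a contradiction. For the schema, let $n$ be active. The base is a weakening of $F(k,0)\vdash F(k,0)$. The step instantiates the universal hypothesis at $n$, cuts with the recursive leaf and contracts.

(2) By (1) and Lemma~\ref{lem:schema}, $\PRAs$ proves the prenex form of $\Fm(I)$ with parameters $k,n$. The extended rule releases these parameters. This gives the closure of $\Fm(I)$, and hence $\vdash F(n,n)$.

(3) By Parsons' theorem \cite{Parsons}, $\mathbf I\Sigma_1$ and $\PRA$ prove the same $\Pi_2$ sentences. So the schemata exist by Theorem~\ref{thm:main}.

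The lower bound is a form of the known speed-up of $\mathbf I\Sigma_1$ over PRA \cite{CI}. We derive it for our size measure by Solovay's shortening of cuts (see \cite{Pudlak}). Call a formula \emph{inductive} if it holds at $0$ and is preserved by $s$. Since $\mathbf I\Sigma_1$ proves $I$, it proves that $J_0:=J$ is inductive. Put
\[
J_{i+1}(x)=\forall y\,\bigl(J_i(y)\to J_i(y+2^x)\bigr).
\]
If $J_i$ is inductive, then so is $J_{i+1}$, because $y+2^0=s(y)$ and $y+2^{x+1}=(y+2^x)+2^x$. Moreover, $J_{i+1}(x)$ then implies $J_i(2^x)$. Define $\mathrm{tw}(0)=0$ and $\mathrm{tw}(s(y))=2^{\mathrm{tw}(y)}$. Descending from $J_i(0)$, we obtain an $\mathbf I\Sigma_1$ proof of $\vdash F(\mathrm{tw}(s^i(0)),n)$ of size $2^{O(i)}$. By \eqref{eq:growth}, a schema of size $\ell$ for this sequent satisfies $q(\ell)>\mathrm{tw}(i)$.
\end{proof}

Lemma~1 of \cite{LLM} asserts that every end-sequent of a proof schema is provable in PRA. Proposition~\ref{prop:limits}(1) is a counterexample, also under the conventions of that paper: the schema of $I$ uses only axioms $A\vdash A$, and the calculus PRA defined there is contained in ours. The argument in \cite{LLM} applies induction to the formula of a component's end-sequent, which need not be quantifier-free. Corollary~\ref{cor:equiv} establishes the assertion for $\forall\exists$-sequents and the calculus $\PRA$ used here.

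\section{Conclusion}

On sequents without strong quantifiers, with free variables read as parameters and with the equality and successor axioms, proof schemata and unrestricted PRA are polynomially equivalent. Quantified cuts, strong quantification of induction variables and nested $\Pi_2$ induction rules can all be removed in polynomial time. The resulting schema has a bounded number of recursive components and displays its Herbrand sequent, so no completeness theorem for schematic cut-elimination is needed to obtain that sequent.

The translation relies on new primitive recursive definitions. Its witness terms are short but may be very expensive to evaluate, and the schema does not retain the shape of the original argument. We leave open whether a polynomial translation exists that uses only the function symbols of the given proof.

\end{document}
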